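# Existence of moments of orthogonal series regression estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many observations a least squares estimator with $N\ge2$ polynomial or trigonometric terms needs in order to have finite integrated mean square error, without truncation or regularization. The $n$ observations are i.i.d., the regression function is bounded, and the conditional variance is bounded above and away from zero. The design density is bounded, compactly supported, and bounded away from zero on some ball.

In $d\ge2$ variables, for polynomials of any total or coordinatewise degree $m$ and for tensor product trigonometric polynomials, the exact condition is $n\ge N+2$, as for a Gaussian design matrix. The same holds for every symmetric set of frequencies, and every downward closed set of exponents, having at most $N/4+1$ collinear elements. In one variable the exact condition is $n\ge2N$.

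For the three classical families and normal errors, put $r=n-N+1$. If $r\le d$, the uniform error has finite moments precisely of the orders below $r$. For every $r$, the critical order is $r/\min(m,r^{1/d})$ up to factors depending only on $d$.

*2020 Mathematics Subject Classification*: 62G08, 62J05, 60B20, 14B05.

*Key words and phrases*: series regression, least squares, random Vandermonde matrix, smallest singular value, resolution of singularities.

## 1. Introduction

Let $(Y_i,X_i)$, $i=1,\dots,n$, be independent copies of $(Y,X)$, where $X$ has density $\varrho$ on a compact set $A\subset\mathbb R^d$. Throughout, $f(x)=E(Y\mid X=x)$ and $\sigma^2(x)=\operatorname{Var}(Y\mid X=x)$ are bounded on $A$. We fit $f$ in a space $V$ of one of two types, indexed by a set $Q$ of $N\ge2$ points.

- **Type P.** $V$ is spanned by the monomials $z^\beta$, $\beta\in Q$, where $Q\subset\mathbb N_0^d$ is downward closed.
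- **Type T.** $V$ consists of the real linear combinations of cosines and sines with frequencies in $Q=-Q\subset\mathbb R^d$. Its complexification has the basis $e^{\mathrm i\beta\cdot z}$, $\beta\in Q$.

Let $L$ be the largest number of collinear points of $Q$. For type P, $L-1$ is the highest power of a single variable that occurs. We call $V$ *full of degree* $m\ge1$ in three cases:

- type P with $Q=\{\beta:\beta_1+\dots+\beta_d\le m\}$;
- type P with $Q=\{0,\dots,m\}^d$;
- type T with $Q=\{-m/2,\dots,m/2\}^d$ and $m$ even.

Take a basis $e_1,\dots,e_N$ of $V$ that is orthonormal in $L^2(A)$, and let $\Phi=(e_k(X_i))$ be the $n\times N$ design matrix. We always assume $n\ge N$, and write
$$r=n-N+1,\qquad \tau=\text{the smallest singular value of }\Phi .$$
By analyticity $\tau>0$ almost surely (see [14], [4]). So the least squares estimator and its integrated mean square error (IMSE),
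$$\widehat f_N=\sum_{k=1}^N\widehat c_ke_k,\qquad \widehat c=(\Phi^T\Phi)^{-1}\Phi^T(Y_1,\dots,Y_n)^T,\qquad R_n=E\int_A(f-\widehat f_N)^2,$$
are well defined. We shall use two conditions.

**(A1)** The density $\varrho$ is bounded.

**(A2)** For some $c>0$, we have $\varrho\ge c$ on a ball and $\sigma^2\ge c$ on $A$.

Note that $\|\widehat c\|^2\le\tau^{-2}\sum_iY_i^2$. Under (A2), the conditional covariance of $\widehat c$ given the design dominates $c(\Phi^T\Phi)^{-1}$. Hence
$$E\tau^{-2}<\infty\ \Longrightarrow\ R_n<\infty,\quad\text{and the converse holds under (A2).}\tag{1}$$

Convergence rates for $\widehat f_N$ are usually stated in probability [13], [15], [5], [9], or in expectation after a truncation [10]. Popiński [15] notes that $\widehat f_N$ exists for every $n\ge N$. However, he bounds the IMSE only for an estimator that is set to zero on an event involving the unknown density, and he points out that this event cannot be checked. This leaves the question of when the estimator actually computed has an IMSE at all.

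For a Gaussian matrix $\Phi$, the inverse Wishart formula gives $E\tau^{-2}<\infty$ exactly when $n\ge N+2$ (see [7]). For other designs the closest general result is due to Mourtada [12]. He assumes a small-ball inequality with exponent $\alpha$ and needs $n$ of order $N/\alpha$. For polynomials of total degree $m$ the exponent is $\alpha=1/m$ [8], so this means $n\gtrsim mN$. Bizeul and Klartag [6] bound the risk of polynomial least squares under log-concave designs when $n$ is much larger than $N$. In the other direction, Xu and Shen [18] exhibit infinite expected risk, caused by close nodes, in a univariate trigonometric model.

Applying the small-ball inequality to a polynomial through $N-1$ of the points shows that $n\ge N+2m$ suffices. No argument using only the worst polynomial can remove the degree from this condition, because of $z_1^m$. In the present work we show that in several variables the degree nevertheless plays no role. Under (A1) and (A2):

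- the Gaussian threshold $n\ge N+2$ is exact for all full spaces with $d\ge2$ (Theorem 2.1);
- it is exact for all spaces of type P or T with $L\le N/4+1$, whereas for $d=1$ the threshold is $2N$ (Theorem 2.2);
- for full spaces and normal errors, the number of finite moments is determined for every $n$ up to factors depending on $d$, and exactly when $r\le d$ (Theorem 3.1).

We use resolution of singularities in the manner of Atiyah [1] and Watanabe [17]. It reduces the problem to an inequality between two integers attached to a degenerating family of designs. One of them is the log discrepancy [11], whose description by logarithmic differential forms is standard (see e.g. [16]). The new step is to differentiate an approximate linear dependence among the rows of $\Phi$. For full spaces, this turns the required inequality into a connectivity property of a graph on $Q$.

## 2. Finiteness of the $L^2$-risk

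We begin with the designs that make $\tau$ small.

**Lemma 2.1.** *Under* (A2), $E\tau^{-q}=\infty$ *in each of the following cases:*

(a) $q\ge r$;

(b) $q\ge(n-1)/(L-1)$;

(c) $V$ *is full of degree* $m$ *and* $q\ge4dr/\min(m,r^{1/d})$.

*Proof.* It suffices to show that $P(\tau\le\varepsilon)\ge c'\varepsilon^q$ for small $\varepsilon$. Let $G$ be an open ball on which $\varrho\ge c$.

(a) The analytic function $F(x_1,\dots,x_N)=\det(e_k(x_i))$ is nonzero and antisymmetric, so it takes both signs on $G^N$. Pass from a generic positive configuration to a generic negative one, changing one point at a time. At some step the sign changes, and by antisymmetry we may suppose that this step moves the last point.

Thus there are $y,y'\in G$ such that, for $(x_1,\dots,x_{N-1})$ in a small ball and all small $\zeta$, the function $p=F(x_1,\dots,x_{N-1},\cdot)\in V$ has opposite signs at $y+\zeta$ and $y'+\zeta$. Its norm is bounded above and below, and it vanishes somewhere on each segment $[y+\zeta,y'+\zeta]$. So $\{x\in G:|p(x)|\le\varepsilon\}$ has measure at least $c'\varepsilon$. The function $p$ also vanishes at $x_1,\dots,x_{N-1}$. If the remaining $r$ points fall in this set, then $\tau\le C\varepsilon$.

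(b) After a rotation, the complexification of $V$ contains $\chi(z_2,\dots,z_d)V_0$. Here $|\chi|=1$, and $V_0$ is an $L$-dimensional translation invariant space of functions of $z_1$. Choose $0\ne\psi\in V_0$ vanishing to order $L-1$ at $0$. With probability at least $c'\varepsilon^{n-1}$, the first coordinates of all the points are within $\varepsilon$ of $X_{11}$. The function $\chi\,\psi(z_1-X_{11})$ then shows that $\tau\le C\varepsilon^{L-1}$.

(c) Let $k=\min(m,\lfloor r^{1/d}\rfloor)$ and $J=\binom{k-1+d}{d}$. Then $J\le k^d\le r$ and $J<N$. With probability at least $c'\varepsilon^{2dr}$, the first $r+J$ points are within $\varepsilon$ of the centre of $G$. Vanishing to order $k$ at the centre, and vanishing at the other points, imposes $J+(n-r-J)=N-1$ linear conditions on $V$. Hence $\tau\le C\varepsilon^k$. Finally, $k\ge\frac12\min(m,r^{1/d})$. ∎

For bounds in the opposite direction we regard $\tau$ as a function on $\mathbb R^{nd}$. By a *germ* we mean a real analytic map
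$$u\mapsto(x_1(u),\dots,x_n(u)),\qquad x_i=(x_{i1},\dots,x_{id}),$$
defined near $0\in\mathbb R^{nd}$, whose Jacobian is not identically zero. Put $t=u_1$.

Let $\mathcal O$ be the ring $\mathbb C\{u\}$ of convergent power series, localized at the prime ideal $(t)$. It is a discrete valuation ring. Its valuation $v$ is the order of vanishing along $t=0$. Denote its fraction field by $K$, its residue field by $\kappa$, and the length of an $\mathcal O$-module by $\operatorname{len}$.

Put $V_{\mathcal O}=\mathcal O\otimes V$, and define $V_K$ and $V_\kappa$ likewise. The derivatives $\partial_j=\partial/\partial z_j$ act on the factor $V$. For $\phi=\sum\phi_ke_k$ we write $\phi(x_i)=\sum\phi_ke_k(x_i(u))$. A vector over $\mathcal O$ is *primitive* if it is not divisible by $t$. To the germ we attach the integers
$$a=1+v(\text{Jacobian}),$$
$$w=\max\{k:\ \text{some primitive }p\in V_{\mathcal O}\text{ has }p(x_i)\in t^k\mathcal O\text{ for all }i\}.$$

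**Lemma 2.2.** *Let $q>0$. If $a>qw$ for every germ with $w\ge1$, then $\tau^{-q}$ is locally integrable on $\mathbb R^{nd}$. In particular, $E\tau^{-q}<\infty$ under* (A1).

*Proof.* Let $\Delta_k$ be the sum of the squares of the $k\times k$ minors of $\Phi$. Then
$$\tau^{-2}\le\operatorname{tr}(\Phi^T\Phi)^{-1}=\Delta_{N-1}/\Delta_N .$$
The minors are real, so the Smith normal form over $\mathcal O$ gives $2w=v(\Delta_N)-v(\Delta_{N-1})$.

We use Hironaka's theorem in the form given in [17, Theorem 2.3]. Let $F$ be a nonzero real analytic function. Near any point there is a proper analytic map $\pi$ from a manifold, which is an isomorphism over $\{F\ne0\}$. In suitable local coordinates, $F\circ\pi$ and the Jacobian of $\pi$ are monomials times nonvanishing functions.

Apply this to $F=\Delta_N\Delta_{N-1}$. By unique factorization, each of the two factors also becomes a monomial times a unit. The integral of $\tau^{-q}$ over a compact set is therefore bounded by finitely many integrals of the form
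$$C\int\prod_l|u_l|^{a_l-1-qw_l}\,\mathrm du ,$$
where $a_l,w_l$ are the integers of the germ $\pi$ with $t=u_l$. All these integrals converge. ∎

From now on, fix a germ with $w\ge1$ and a primitive $p$ attaining $w$. Consider the modules of differential forms
$$\Omega=\mathcal O\,\frac{\mathrm dt}{t}\oplus\bigoplus_{l\ge2}\mathcal O\,\mathrm du_l,\qquad \Omega_0=\bigoplus_{i,j}\mathcal O\,\mathrm dx_{ij}\subset\Omega .$$
Every nonzero element of $K$ is a power of $t$ times a unit, and the determinant of the inclusion $\Omega_0\subset\Omega$ is $t$ times the Jacobian. Therefore
$$\mathrm dh\in h\,\Omega\quad(h\in K),\qquad\operatorname{len}(\Omega/\Omega_0)=a.\tag{2}$$

The next two lemmas involve an integer $b\ge0$. It equals $0$ everywhere except in the last part of the proof of Theorem 2.2. Put
$$\nabla_1=t^b\partial_1,\qquad\nabla_j=\partial_j\quad(j\ge2),$$
$$\Omega_b=\Omega_0+\sum_i\mathcal O\,t^{-b}\mathrm dx_{i1},\qquad a_b=\operatorname{len}\big((\Omega+\Omega_b)/\Omega_b\big),$$
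so that $a_0=a$. An operator $\mathcal E=h_0+\sum_jh_j\nabla_j$, with coefficients analytic in $z$, is *admissible* if it maps $V_{\mathcal O}$ into itself. The $\nabla_j$ are admissible.

**Lemma 2.3.** *There are an integer $g\ge0$, an index $i_0$ and submodules $B'\subset B\subset V_{\mathcal O}$ such that:*

(a) *$p\in B$, $\ t^wV_{\mathcal O}\subset B'$, $\ t^gB\subset B'$, and $\phi(x_{i_0})\in t^w\mathcal O$ for all $\phi\in B$;*

(b) *$\mathcal EB'\subset B$ for every admissible $\mathcal E$;*

(c) *$a_b\ge(r-1)g+\max(g,S)$, where $S=\operatorname{len}(B/B')$.*

*Proof.* We first discard $r-1$ points. The natural basis of $\Omega_b$ identifies $M=(\Omega+\Omega_b)/\Omega_b$ with a submodule of $(K/\mathcal O)^{nd}$, with coordinates indexed by the pairs $(i,j)$. For $I\subset\{1,\dots,n\}$, let $M_I$ consist of the elements of $M$ whose coordinates vanish for $i\notin I$. Let $g_I$ be the least nonnegative integer with $t^{g_I}M_I=0$.

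Some coordinate $(i,j)$ with $i\in I$ maps $M_I$ onto $t^{-g_I}\mathcal O/\mathcal O$, and this coordinate vanishes on $M_{I\setminus\{i\}}$. Hence
$$\operatorname{len}M_I\ge g_I+\operatorname{len}M_{I\setminus\{i\}},\qquad g_{I\setminus\{i\}}\le g_I .$$
Start from all $n$ indices and repeat this step $r-1$ times. We reach a set $I$ of $N$ indices for which, with $g=g_I$,
$$a_b\ge(r-1)g+\operatorname{len}M_I,\qquad\operatorname{len}M_I\ge g.\tag{3}$$

The square matrix $(e_k(x_i))_{i\in I}$ annihilates the primitive vector $p$ modulo $t^w$. By the Smith normal form, it also has a primitive left null vector $(\mu_i)_{i\in I}$ modulo $t^w$:
$$\gamma_k:=\sum_{i\in I}\mu_ie_k(x_i)\in t^w\mathcal O,\qquad k=1,\dots,N.$$
Choose $i_0$ such that $\mu_{i_0}$ is a unit, and define
$$B=\{\phi\in V_{\mathcal O}:\mu_i\phi(x_i)\in t^w\mathcal O\text{ for all }i\in I\},$$
$$B'=\{\phi\in B:\nabla_j\phi\in B\text{ for all }j\}.$$
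Then (b) is immediate, and so is all of (a) except $t^gB\subset B'$.

Now differentiate the relations defining $\gamma_k$. For $\phi=\sum\phi_ke_k\in B$ we get
$$\sum_{i\in I}\sum_j\mu_i\,(\partial_j\phi)(x_i)\,\mathrm dx_{ij}=\sum_k\phi_k\,\mathrm d\gamma_k-\sum_{i\in I}\phi(x_i)\,\mathrm d\mu_i .$$
By (2), the right side lies in $t^w\Omega$. Dividing the left side by $t^w$ therefore defines an $\mathcal O$-linear map $B\to M_I$. The coordinates of the image of $\phi$ are the classes of $t^{-w}\mu_i(\nabla_j\phi)(x_i)$, so the kernel is $B'$. Thus $B/B'$ embeds in $M_I$. This gives $t^gB\subset B'$ and, by (3), statement (c). ∎

We compute $S$ one power of $t$ at a time. Put
$$\Lambda=\{\phi\in V_K:(\nabla^\alpha\phi)(x_{i_0})\in\mathcal O\text{ for all multi-indices }\alpha\},\qquad\bar\Lambda=\Lambda/t\Lambda .$$
The $e_k$ are analytic and linearly independent, so some $N\times N$ minor of $(\partial^\alpha e_k(x_{i_0}))$ is nonzero at $u=0$. Consequently $\Lambda=V_{\mathcal O}$ when $b=0$, and in general $t^k\Lambda\subset V_{\mathcal O}\subset\Lambda$ for some $k$.

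The $\nabla_j$ act on $\bar\Lambda$, and we call a subspace *invariant* if all of them preserve it. For $s\ge0$, let $U_s$ and $U_s'$ be the images in $\bar\Lambda$ of $\Lambda\cap t^{-s}B$ and $\Lambda\cap t^{-s}B'$. Both families increase with $s$.

**Lemma 2.4.** (a) *We have $S=\sum_{s\ge0}\dim(U_s/U_s')$ and $U_s\subset U'_{s+g}$. Moreover, $\mathcal EU_s'\subset U_s$ for every admissible $\mathcal E$ preserving $\Lambda$.*

(b) *For $s<w$, the space $U_s$ contains no nonzero invariant subspace. In particular, $U_s'\ne U_s$ if $U_s\ne0$.*

(c) *If $b=0$, then $S\ge w$ and $g\ge w/(N-1)>0$. Consequently $a\ge w\,(n-1)/(N-1)$.*

*Proof.* (a) Filter $B$ and $B'$ by their intersections with $t^s\Lambda$. The successive quotients are $U_s$ and $U_s'$, which gives the formula for $S$. The inclusions follow from Lemma 2.3.

(b) For $s<w$, evaluation at $x_{i_0}$ modulo $t$ vanishes on $U_s$. Suppose the class of $\phi\in\Lambda$ lies in an invariant subspace of $U_s$. Then $(\nabla^\alpha\phi)(x_{i_0})\in t\mathcal O$ for every $\alpha$, that is, $\phi\in t\Lambda$.

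(c) The class $\bar p$ of $p$ is a nonzero element of $U_0$, so (a) and (b) give $S\ge w$. For $s<w$, the space $U_{s+g}$ contains $U_s$ and all $\nabla_jU_s$, so $\dim U_{s+g}>\dim U_s$. If $(N-1)g<w$, this forces $U_{(N-1)g}=\bar\Lambda$, contrary to (b). The last claim follows from Lemma 2.3(c). ∎

Suppose now that $V$ is full and $b=0$. Let $\delta_j$ be the coordinate unit vectors. Join two points of $Q$ by an edge if they differ by some $\pm\delta_j$. In the total degree case, also join them if they differ by some $\delta_j-\delta_l$.

Each of these steps is realized by an admissible operator:

| $V$ | step $-\delta_j$ | step $\delta_j$ | step $\delta_j-\delta_l$ |
|---|---|---|---|
| total degree | $\partial_j$ | $z_j(m-\sum_lz_l\partial_l)$ | $z_j\partial_l$ |
| coordinatewise degree | $\partial_j$ | $z_j(m-z_j\partial_j)$ | |
| trigonometric | $e^{-\mathrm iz_j}(m/2-\mathrm i\partial_j)$ | $e^{\mathrm iz_j}(m/2+\mathrm i\partial_j)$ | |

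The operator of a step $\alpha$ sends the monomial or exponential indexed by $\beta$ to a nonzero multiple of the one indexed by $\beta+\alpha$ if $\beta+\alpha\in Q$, and to zero otherwise.

Let $C_s$ and $C_s'$ be the sets of lexicographically leading indices of the nonzero elements of $U_s$ and $U_s'$. Their cardinalities are the dimensions of these spaces. The lexicographic order is translation invariant, so Lemma 2.4 gives
$$\emptyset\ne C_0,\qquad C_{w-1}\ne Q=C_w,\qquad C_s'\subset C_s\subset C'_{s+g},\qquad S=\sum_s|C_s\setminus C_s'|,\tag{4}$$
$$\text{every neighbour of a point of }C_s'\text{ belongs to }C_s.\tag{5}$$

**Lemma 2.5.** *If $V$ is full and $1\le k\le\min(d,r)$, then $a\ge kw+(r-k)g$.*

*Proof.* We first check that the graph on $Q$ stays connected after deleting fewer than $d$ vertices.

For a cube this holds for each unit subcube, by Balinski's theorem that the graph of a $d$-polytope is $d$-connected [3]. Two unit subcubes with a common facet share $2^{d-1}\ge d$ vertices, so the property passes to the whole cube.

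For the simplex $Q_m$ we use induction on $m$. The graph $Q_1$ is complete. For $m\ge2$, put $\delta_0=0$ and write $Q_m$ as the union of the $d+1$ pieces $\delta_j+Q_{m-1}$, $0\le j\le d$. Each piece stays connected. The pieces $j<l$ share the vertex $\delta_j+(m-1)\delta_l$, and different pairs give different vertices. Since the complete graph on $d+1$ vertices stays connected after deleting fewer than $d$ edges, the union stays connected.

For $g\le s<w$, both $C_s'$ and $Q\setminus C_s$ are nonempty by (4), and no edge joins them by (5). Hence $|C_s\setminus C_s'|\ge d$. For every $s<w$ this number is at least $1$, by Lemma 2.4(b). So $S\ge w+(k-1)(w-g)$, and Lemma 2.3(c) completes the proof. ∎

**Theorem 2.1.** *Assume* (A1) *and* (A2). *Let $d\ge2$, and let $V$ be full of any degree. Then the IMSE of $\widehat f_N$ is finite if and only if $n\ge N+2$. The "if" part does not require* (A2).

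*Proof.* If $n\ge N+2$, then $r\ge3$. Lemma 2.5 with $k=2$ gives $a\ge2w+g$, which exceeds $2w$ by Lemma 2.4(c). Now apply Lemma 2.2 and (1). If $n\le N+1$, then $r\le2$, and Lemma 2.1(a) applies. ∎

For a general set $Q$ the operators in the table are not all available. We replace them by the following lemma, which is in the spirit of the linear analogues of Vosper's theorem [2]. Write $\nabla_\theta=\sum_j\theta_j\nabla_j$ for $\theta\in\kappa^d$.

**Lemma 2.6.** *Let $s<w$, $\dim U_s\ge2$ and $\dim(U_s/U_s')=1$. Then there is a hyperplane $H\subset\kappa^d$ such that each $\nabla_\theta$, $\theta\in H$, acts on $U_s$ as a scalar.*

*Proof.* Write $U=U_s$. The space $U^1=\{\phi\in U:\nabla_j\phi\in U\text{ for all }j\}$ contains $U_s'$, and it differs from $U$ by Lemma 2.4(b). So it has codimension one in $U$. It is nonzero and hence not invariant.

Choose $\phi\in U^1$ for which the linear map $\theta\mapsto\nabla_\theta\phi+U^1\in U/U^1$ is nonzero, and let $H$ be its kernel. Put $D=\nabla_{\theta_0}$ for some $\theta_0\notin H$. Then $U=U^1+\kappa D\phi$. For $\theta\in H$ we have
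$$\nabla_\theta D\phi=D\nabla_\theta\phi\in DU^1\subset U,$$
so $\nabla_\theta U\subset U$.

Define $U^k=\{\psi:\psi,D\psi,\dots,D^k\psi\in U\}$, which agrees with the earlier definition for $k=1$. Every $\nabla_\theta$ with $\theta\in H$ preserves these spaces. The operator $D$ embeds $U^k/U^{k+1}$ in $U^{k-1}/U^k$. If $U^k=U^{k+1}$, then $U^k$ is invariant and hence zero. So the dimensions decrease by one at each step.

With $l=\dim U$, the space $U^{l-1}$ is therefore a line $\kappa\psi$, and $\psi,D\psi,\dots,D^{l-1}\psi$ is a basis of $U$. Each $\nabla_\theta$, $\theta\in H$, has $\psi$ as an eigenvector and commutes with $D$. ∎

**Theorem 2.2.** *Let $V$ be any space of type P or T.*

(a) *Under* (A1), *the IMSE is finite if $n\ge\max(N+2,\,4L-2)$, and also if $n\ge2N$.*

(b) *Under* (A2), *the IMSE is infinite if $n<\max(N+2,\,2L)$.*

*Thus, under both conditions, the exact threshold is $N+2$ when $L\le N/4+1$, and it is $2N$ when $d=1$.*

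*Proof.* Part (b) follows from Lemma 2.1(a),(b) and (1). The sufficiency of $n\ge2N$ follows from Lemmas 2.4(c) and 2.2. By Lemma 2.2, it remains to prove $a>2w$ when $n\ge\max(N+2,4L-2)$.

Call $\bar p\in V_\kappa$ *univariate* if it depends on at most one variable (type P), or if its frequencies are collinear (type T).

*Case 1: $\bar p$ is not univariate.* Take $b=0$ and let $g\le s<w$. Then $\bar p\in U_s'$, so $\dim U_s\ge2$. Suppose that $\dim(U_s/U_s')=1$, and let $H$ be given by Lemma 2.6.

For type T, all differences of frequencies of $\bar p$ are orthogonal to $H$, so the frequencies are collinear.

For type P, the operators $\nabla_\theta$ are nilpotent, so those with $\theta\in H$ vanish on $U_s$. The operators $z_j\partial_j$ are admissible, so $z_j\partial_j\bar p\in U_s$. Hence
$$0=\nabla_\theta(z_j\partial_j\bar p)=\theta_j\,\partial_j\bar p\qquad(\theta\in H).$$
As $H$ is a hyperplane, $\partial_j\bar p\ne0$ for at most one $j$.

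Both conclusions contradict the hypothesis. Therefore $\dim(U_s/U_s')\ge2$ for $g\le s<w$, and $S\ge2w-g$. Lemma 2.3(c) gives $a\ge2w+(r-2)g>2w$.

*Case 2: $\bar p$ is univariate.* Permute the coordinates (type P) or rotate them (type T), and put $y=(z_2,\dots,z_d)$. The complexification of $V$ then has the form
$$\bigoplus_\eta\chi_\eta(y)V_\eta ,$$
with $\bar p$ in the summand $\eta=0$. The $\chi_\eta$ are distinct monomials with $\chi_0=1$, or distinct exponentials. Each $V_\eta$ is a space of functions of $z_1$ that is closed under differentiation and has dimension at most $L$. Its Wronskian vanishes nowhere.

Write $p=\chi_0\psi+p'$, where $p'$ lies in the other summands. Let $\ell\ge1$ be the largest integer not exceeding $w$ such that $p'\in t^\ell V_{\mathcal O}$. Substituting $t^L$ for $t$ multiplies $a$, $w$ and $\ell$ by $L$. So we may assume that $\ell=bL$ with an integer $b\ge1$. We estimate separately the two terms of
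$$a=\operatorname{len}\big((\Omega\cap\Omega_b)/\Omega_0\big)+a_b.\tag{6}$$

*The first term.* Multiply $p$ by a unit so that one coefficient of $\psi$ equals $1$. Let $Z$ be the $K$-span of the differentials of the coefficients of $\psi$. Then $\dim Z\le L-1$.

Fix $i$. We have $v(\psi(x_{i1}))\ge bL$. On the other hand, the Wronskian shows that some $\psi^{(k)}(x_{i1})$ with $k\le L-1$ is a unit. Take the least $k$ with $v(\psi^{(k)}(x_{i1}))<(L-k)b$. Then $k\ge1$, and $\psi^{(k-1)}(x_{i1})$ is divisible by $t^b\psi^{(k)}(x_{i1})$. Also
$$\mathrm d\big(\psi^{(k-1)}(x_{i1})\big)\equiv\psi^{(k)}(x_{i1})\,\mathrm dx_{i1}\pmod Z .$$
By (2), it follows that $t^{-b}\mathrm dx_{i1}\in\Omega+Z$.

Hence $\Omega_b/(\Omega\cap\Omega_b)$ embeds in $(\Omega+Z)/\Omega\cong(K/\mathcal O)^{\dim Z}$. It is annihilated by $t^b$, so its length is at most $(L-1)b$. Since $\operatorname{len}(\Omega_b/\Omega_0)=nb$, we obtain
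$$\operatorname{len}\big((\Omega\cap\Omega_b)/\Omega_0\big)\ge(n-L+1)b.\tag{7}$$
If $\ell=w$, this already gives $a\ge(3L-1)w/L>2w$. So assume $\ell<w$, in which case $t^{-\ell}p'$ is primitive.

*The second term.* Apply Lemmas 2.3 and 2.4 with this $b$. The $\chi_\eta$ are analytic and linearly independent. So $\sum\chi_\eta\phi_\eta$ belongs to $\Lambda$ exactly when $t^{bk}\phi_\eta^{(k)}(x_{i_01})\in\mathcal O$ for all $\eta$ and $k$. Thus $\Lambda=\bigoplus_\eta\Lambda_\eta$, and the Wronskians give
$$t^{b(L-1)}\Lambda\subset V_{\mathcal O}\subset\Lambda .$$
The elements of $\bar\Lambda$ on which $\nabla_2,\dots,\nabla_d$ act by the same scalars as on $\chi_0$ are precisely those of $\bar\Lambda_0$. For type T this is clear. For type P it holds because $\Lambda$ has a basis of monomials in $t^{-b}(z_1-x_{i_01})$ and $y$.

For $0\ne\phi\in\Lambda$, let $\nu(\phi)$ be the largest $k$ with $\phi\in t^k\Lambda$, and let $\widetilde\phi\in\bar\Lambda$ be the class of $t^{-\nu(\phi)}\phi$. We have $\nu(\chi_0\psi)\le b(L-1)<\ell\le\nu(p')$. Therefore
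$$0\ne\widetilde p\in\bar\Lambda_0,\qquad\widetilde p\in U_s\quad\text{for }s\ge b(L-1).$$

Next, choose an admissible $\mathcal E$ that annihilates the summand $\eta=0$ and multiplies every other summand by a nonzero constant. For type P take $\sum_{j\ge2}z_j\partial_j$. For type T take a generic directional derivative in $y$ minus its eigenvalue on $\chi_0$.

Put $h=\mathcal Ep$. Then $t^gh\in B$ by Lemma 2.3, and $\nu(h)\le\ell+b(L-1)$. So
$$\widetilde h\notin\bar\Lambda_0,\qquad\widetilde h\in U_s\quad\text{for }s\ge s_1:=g+b(2L-1).$$

Let $s_1\le s<w$. The directions $\theta$ for which $\widetilde p$ is an eigenvector of $\nabla_\theta$ form a subspace. It contains the hyperplane $\{\theta_1=0\}$, and it is proper by Lemma 2.4(b). So it equals this hyperplane. If $\dim(U_s/U_s')$ were $1$, Lemma 2.6 would therefore give $U_s\subset\bar\Lambda_0$, which is false because $\widetilde h\in U_s$.

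Consequently $\dim(U_s/U_s')$ is at least $1$ for $b(L-1)\le s<w$, and at least $2$ for $s_1\le s<w$. Hence
$$S\ge2w-g-b(3L-2).$$
Combining this with (6), (7) and Lemma 2.3(c), we get
$$a\ge2w+(r-2)g+(n-4L+3)b>2w.\qquad∎$$

The condition $L\le N/4+1$ holds, for example, for all sufficiently large spherical frequency sets and hyperbolic crosses in $d\ge2$ variables. It also holds for additive models with at least four components of equal degree. Some restriction on $L$ is necessary, since by part (b) the threshold exceeds $N+2$ when $L>N/2+1$.

## 3. Moments of the uniform error

In this section $Y_i=f(X_i)+\xi_i$, where the $\xi_i$ are i.i.d. centred normal variables with positive variance, independent of the design. The uniform norm is taken over $A$. Define
$$q_*=\sup\{q>0:E\|f-\widehat f_N\|_\infty^q<\infty\}.$$

We have $\|\widehat c\|\le\tau^{-1}(\sum Y_i^2)^{1/2}$. Also, given the design, one linear functional of $\widehat c$ of norm one is normal with standard deviation proportional to $\tau^{-1}$. Since all norms on $V$ are equivalent, the $q$-th moment of the error is finite if and only if $E\tau^{-q}<\infty$.

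**Theorem 3.1.** *Assume* (A1), (A2) *and normal errors as above.*

(a) *For every space of type P or T,*
$$\frac{n-1}{N-1}\le q_*\le\min\Big(r,\ \frac{n-1}{L-1}\Big).$$
*In particular, $q_*=1$ for interpolation ($n=N$), the error has finite mean if and only if $n\ge N+1$, and $q_*=(n-1)/(N-1)$ when $d=1$.*

(b) *If $V$ is full and $r\le d$, then $E\|f-\widehat f_N\|_\infty^q<\infty$ if and only if $q<r$.*

(c) *If $V$ is full of degree $m$, then for every $n\ge N$,*
$$\frac1{6d\cdot d!}\cdot\frac r{\min(m,r^{1/d})}\ \le\ q_*\ \le\ 4d\cdot\frac r{\min(m,r^{1/d})}.$$

*Proof.* All upper bounds on $q_*$, and divergence at $q=r$, follow from Lemma 2.1. By Lemma 2.2, the lower bound in (a) follows from Lemma 2.4(c), and that in (b) from Lemma 2.5 with $k=r$.

For the lower bound in (c), fix a germ with $w\ge1$ and take $b=0$. In the trigonometric case translate $Q$ onto $\{0,\dots,m\}^d$. Define
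$$h(\beta)=\min\{s:\beta\in C_s\},\qquad h'(\beta)=\min\{s:\beta\in C_s'\}.$$
By (4) and (5), $\min h=0$, $\max h=w$ and $\sum_\beta(h'(\beta)-h(\beta))=S$. Moreover,
$$h(\beta')\le h'(\beta)\le h(\beta)+g$$
whenever $\beta'$ equals $\beta$ or is a neighbour of $\beta$.

Thus $h$ changes by at most $g$ along any edge. Each vertex lies on at most $2d$ edges parallel to the coordinate axes. Charging each such edge to its endpoint with the smaller value of $h$, we see that the absolute increments of $h$ over these edges sum to at most $2dS$.

Let $Q_k$ denote the simplex or cube of degree $k$, where $1\le k\le m$. Then $Q=Q_{m-k}+Q_k$, the graph $Q_k$ has diameter at most $dk$, and $|Q_k|\ge(k+1)^d/d!$. For $\gamma\in Q_{m-k}$, let $\bar h(\gamma)$ be the mean of $h$ over $\gamma+Q_k$. Then
$$|h(\beta)-\bar h(\gamma)|\le dkg\qquad(\beta\in\gamma+Q_k).$$
Move $\gamma$ to $0$ along $d$ segments, one parallel to each axis, and add up the increments of $\bar h$. Each edge is used at most $k+1$ times, so
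$$|\bar h(\gamma)-\bar h(0)|\le\frac{k+1}{|Q_k|}\,2dS .$$
Applying these two estimates at a minimum point and at a maximum point of $h$ gives
$$w\le2dkg+4d\cdot d!\,(k+1)^{1-d}S .$$

By Lemma 2.3(c), $g\le a/r$ and $S\le a$. If $r^{1/d}\le m$, take $k=\lfloor r^{1/d}\rfloor$ to get $w\le6d\cdot d!\,a\,r^{1/d-1}$. Otherwise the diameter of $Q$ gives $w\le dmg\le dma/r$. In both cases Lemma 2.2 yields the claim. ∎

Thus, for full spaces in $d\ge2$ variables, $C_d\,q^{d/(d-1)}$ observations beyond $N$ secure the moment of order $q\ge1$, whatever the degree. By the upper bound in (c), this power of $q$ cannot be lowered. In one variable the number of extra observations needed for a moment of order $q>1$ grows in proportion to the degree.

## 4. Conclusions

The thresholds above are not peculiar to least squares. For $f\in V$ and normal errors, Mourtada [12, Theorem 1] shows that least squares is exactly minimax for the loss $E_X(f(X)-\widehat f(X))^2$. So, below the thresholds of Theorems 2.1 and 2.2, no estimator has risk bounded uniformly over $f\in V$.

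The rates in probability of [15, Theorem 2.1] require no upper bound on the density. Finiteness of the IMSE does require one in some form. Suppose that (A2) holds and that $\varrho$ behaves like $|x-x_0|^{-d}(\log|x-x_0|)^{-2}$ near an interior point $x_0$. All observations then fall within $\varepsilon$ of $x_0$ with probability of order $|\log\varepsilon|^{-n}$, and on this event $\tau\le C\varepsilon$. Hence the IMSE is infinite for every $n$.

On the other hand, $\varrho\in L^\gamma(A)$ with some $\gamma>1$ is enough. Let $V$ be full and $d\ge2$. The proof of Theorem 3.1 shows that $\tau^{-q}$ is locally integrable for $q<r^{1-1/d}/(6d\cdot d!)$. By Hölder's inequality, the IMSE is then finite as soon as
$$r^{1-1/d}>12d\cdot d!\,\frac{\gamma}{\gamma-1}.$$
This condition, too, does not involve the degree.

Three questions are left open. Resolution of singularities gives no explicit constants, so our theorems decide whether the risk is finite but give no rate for it as $N\to\infty$. For full spaces with $d\ge2$ and $r>d$, we have determined $q_*$ in general only up to factors depending on $d$. Finally, for spaces that are not full and have $L>N/4+1$, the two bounds of Theorem 2.2 need not meet.
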